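# Possible Trade-offs between the Number of Inputs and Input Sparsity: A Batch Code Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

For a state transition matrix (STM), let $s_l$ be the least number of nonzero entries in an $l$-column input matrix that makes the system controllable, and let $a$ be the least number of actuated states. Zhang and Zhou found that $s_l$ can exceed $a$ when there are multiple eigenvalues. We determine which sequences $(s_l/a)_{l\ge k}$ occur when the maximum geometric multiplicity is a given $k\ge2$ and the state dimension is unrestricted. These sequences are characterized exactly by linear inequalities arising from a joint version of combinatorial batch codes, and each occurs for a symmetric STM. Up to absolute constant factors, they are the nonincreasing sequences that start at no more than $k$, eventually equal $1$, and become nondecreasing when multiplied by $\ln\frac{l}{k-1}$. We also find the least $l$ that forces $s_l=a$ for all STMs with prescribed geometric multiplicities. Finally, deciding whether $s_2=a$ for a rational STM with $k=2$ is shown to be $\Theta_2^p$-complete.

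## 1. Introduction

Controlling a large network requires both independent input signals and links that carry them to the states. Each resource has been studied extensively; see Liu, Slotine and Barabási (2011) and the survey of Ballotta et al. (2026). The least number of inputs is the maximum geometric multiplicity $k$ of the STM (Zhou, 2017). The least number $a$ of actuated states is NP-hard to approximate within some logarithmic factor (Olshevsky, 2014). Selection from a given set of actuators is treated by Ballotta and Joseph (2026). When all eigenvalues are distinct, the two resources do not interact, because one input with $a$ links suffices (Olshevsky, 2014; Zhou, 2016; Pequito et al., 2017).

Zhang and Zhou (2018) showed that multiple eigenvalues change this. Writing $s_l$ for the least number of links with $l$ inputs, they gave a six-state system with $s_2=4$ and $s_3=a=3$. They related the equality $s_l=a$ to graph coloring and derived sufficient conditions for it. Their two-stage algorithm converts a set of actuated states into links at a loss of at most a factor $k$, and their simulations point to a trade-off between inputs and links.

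This paper asks how far those bounds can be improved, and more generally what the whole sequence $s_k,s_{k+1},\dots$ can look like. We know of no earlier description of these sequences. For a given $k\ge2$ and unrestricted state dimension, we obtain the following.

Firstly, we characterize the sequences $(s_l/a)$ exactly and realize each of them by a symmetric STM (Theorem 1). It follows that the largest value of $s_l/s_m$ is the optimal storage per item of a combinatorial batch code. In particular, $s_l\le\frac{l+k}{l+1}s_{l+1}$ is sharp, and the factor $k$ in $s_l\le ka$ cannot be lowered for any $l$.

Secondly, we give an explicit description up to absolute constant factors (Theorem 2). Apart from monotonicity and $s_k\le ka$, the only restriction is that

$$s_l\,\ln\frac{l}{k-1}\quad\text{does not decrease with } l .$$

Thirdly, we replace the sufficient conditions of Zhang and Zhou for $s_l=a$ by the best possible condition in terms of the multiplicities (Theorem 3). We also determine the complexity of testing this equality, which they expected to be hard (Theorem 4).

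The central construction is a system with several alternative sets of actuators, each suited to a different number of inputs. The main difficulty is to bound what can be saved by mixing the alternatives. Mixing can help, but we prove that it saves at most a constant factor.

Several tools come from earlier work. Prescribing left eigenvectors, and adding coordinates to make them orthogonal, follows Olshevsky (2014). Batch codes were introduced by Ishai et al. (2004), and their combinatorial version was studied by Paterson, Stinson and Wei (2009). For counting bounds on a single code, see Bhattacharya, Ruj and Roy (2011) and, in the language of concentrators, Nakamura and Masson (1982). Lemma 4 adapts the usual random construction of expanders (Pinsker, 1973).

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three groups of results, and Section 6 concludes.

**Notations:** We write $[m]=\{1,\dots,m\}$. The vector $e_v$ is a standard unit vector, and $\mathbf 1_P$ is the indicator vector of a set $P$.

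## 2. Problem Formulation and Preliminaries

Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times l}$. Let $\lambda_i$ be the distinct eigenvalues of $A$ and $k_i$ their geometric multiplicities, and put $k_{\max}=\max_i k_i$. The columns of $X_i$ form a basis of the left eigenspace of $\lambda_i$. Throughout, $k\ge2$.

A *pattern* with $l$ inputs is a tuple $(S_1,\dots,S_l)$ of possibly empty subsets of $[n]$. Its *links* are the pairs $(j,v)$ with $v\in S_j$, and its *actuated states* are the elements of $\bigcup_jS_j$. It is *feasible* if $(A,B)$ is controllable for some real $B$ whose $j$th column is supported in $S_j$ for every $j$.

For $l\ge k_{\max}$, let $s_l$ be the least number of links in a feasible pattern with $l$ inputs. Let $a$ be the least number of actuated states in any feasible pattern. In the terminology of Zhang and Zhou, these are the optimal values of the minimal sparsity controllability problem ($l$-MSCP) and the minimal actuated state controllability problem (MACP). We call $(s_l/a)_{l\ge k_{\max}}$ the *profile* of $A$.

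Input $j$ *touches* a subspace $F$ if some vector of $F$ has a nonzero entry in $S_j$.

**Lemma 1.** *The following are equivalent.*

(a) *The pattern is feasible.*

(b) *For every $i$, there are $k_i$ states that can be matched along links to distinct inputs and whose columns in $X_i^\intercal$ are linearly independent.*

(c) *Every subspace $F$ of a left eigenspace is touched by at least $\dim F$ inputs.*

**Proof.** The equivalence of (a) and (b) is Theorem 1 of Zhang and Zhou (2018).

By the defect form of Rado's theorem (Rado, 1942; Perfect, 1969), the largest number of independent vectors that can be taken from distinct sets among $V_1,\dots,V_l$ is

$$\min_{T\subseteq[l]}\Big(|T|+\operatorname{rank}\bigcup_{j\notin T}V_j\Big).$$

Let $V_j$ consist of the columns of $X_i^\intercal$ indexed by $S_j$. Let $F_T$ be the subspace of the left eigenspace of $\lambda_i$ vanishing on $\bigcup_{j\notin T}S_j$. Its dimension is $k_i-\operatorname{rank}\bigcup_{j\notin T}V_j$, so (b) says that $\dim F_T\le|T|$ for all $T$. This is (c), since $F\subseteq F_T$ exactly when all inputs touching $F$ lie in $T$. ∎

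Give each state of an optimal actuated set its own input, or link each of them to all of $k_{\max}$ inputs. Both patterns are feasible by (b). Hence the nonincreasing sequence $s_l$ equals $a$ for $l\ge a$, and $s_{k_{\max}}\le k_{\max}a$.

**Definition 1** (Batch code). Let $L=(L_1,\dots,L_m)$ be a tuple of subsets of $[l]$, called *lists*, and let $d(L)=\frac1m\sum_i|L_i|$. We say that $L$ *serves* $T\subseteq[l]$ if $L_i\subseteq T$ for at most $|T|$ indices $i$. It is a *combinatorial batch code* if it serves every $T$ with $|T|\le k-1$. For $m,l\ge k$, the least value of $\sum_i|L_i|$ over such codes is denoted by $N(m,k,l)$.

By Hall's theorem, this agrees with the usual requirement that any $k$ lists have distinct representatives. Clearly $N(m,k,l)=m$ for $l\ge m$. Paterson et al. (2009) proved that

$$N(l+1,k,l)=l+k,\qquad N(m,k,l)=km-(k-1)\binom{l}{k-1}\ \text{ if } m\ge(k-1)\binom l{k-1},\tag{1}$$

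and that $N(m,k,k)=k(m-k+1)$. In particular, $N(m,2,l)=2m-l$ for $m\ge l$.

## 3. A Batch Code Characterization of Profiles

A batch code describes how to distribute the columns of one pattern among $l$ inputs. Using several patterns at once leads to the following notion.

**Definition 2** (Joint code). Let $\mathcal M$ be a finite nonempty set of integers, each at least $k$. A *joint $l$-code* indexed by $\mathcal M$ has, for each $m\in\mathcal M$, a *member* $L^{(m)}$ consisting of $m$ lists in $[l]$. Every $T\subseteq[l]$ with $|T|\le k-1$ must be served by at least one member. We write $d_m=d(L^{(m)})$.

**Theorem 1** (Characterization of profiles). *Let $M\ge k\ge2$, and let $(\sigma_l)_{l\ge k}$ be a nonincreasing rational sequence with $\sigma_l=1$ for $l\ge M$. The following are equivalent.*

(a) *$\sigma$ is the profile of a real STM, of some dimension, with $k_{\max}=k$.*

(b) *$\sigma$ is the profile of a real symmetric STM, of some dimension, with $k_{\max}=k$.*

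(c) *For $k\le l\le M$, every joint $l$-code indexed by $\{k,\dots,M\}$ satisfies $\sigma_l\le\sum_m\sigma_md_m$.*

Thus the profiles that equal $1$ from $M$ onward are the rational points of a polytope. The proof rests on two lemmas.

**Lemma 2.** *If $k_{\max}=k$ and $l\ge k$, then every joint $l$-code satisfies $s_l\le\sum_m s_md_m$.*

**Proof.** For each $m$, take an optimal pattern $(S^{(m)}_1,\dots,S^{(m)}_m)$. For $j\in[l]$, let $S_j$ be the union of all $S_i^{(m)}$ with $j\in L_i^{(m)}$.

Suppose that $(S_1,\dots,S_l)$ is infeasible. By Lemma 1, some subspace $F$ of a left eigenspace is touched only by a set $T$ of inputs with $|T|<\dim F\le k$. Let $L^{(m)}$ serve $T$. In the optimal $m$-input pattern, more than $|T|$ inputs $i$ touch $F$. Each of them has $L_i^{(m)}\subseteq T$, a contradiction.

Hence $s_l\le\sum_m\sum_i|S_i^{(m)}||L_i^{(m)}|$. Reordering the lists within each member preserves the joint code, and averaging over all orders gives the claim. ∎

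**Lemma 3** (Extremal systems). *Let $w_m$, $m\in\mathcal M$, be positive rationals, and let $\Gamma>0$ be such that every $\Gamma w_m/m$ is an integer. There is a real symmetric STM with $k_{\max}=k$ and $a=\Gamma\min_mw_m$ such that, for all $l\ge k$,*

$$s_l=\Gamma\,\min\Big\{\sum_{m\in\mathcal M}w_md_m:\ \text{joint $l$-codes indexed by }\mathcal M\Big\}.\tag{2}$$

**Proof.** *Construction.* Take disjoint groups of states $Z_i^{(m)}$, for $m\in\mathcal M$ and $i\in[m]$, with $|Z_i^{(m)}|=\Gamma w_m/m$. Let $Z$ be their union.

For every $m\in\mathcal M$, choose states $z_1^{(m)},\dots,z_k^{(m)}$ from $k$ different groups with superscript $m$. Such a simultaneous choice defines a *block*, namely the $k$ vectors

$$\sum_{m\in\mathcal M}e_{z_t^{(m)}}\in\mathbb R^Z,\qquad t=1,\dots,k.$$

Take $2k|Z|+1$ copies of every possible block, and list all their vectors as $y_1,y_2,\dots$.

Add an auxiliary state for each index $\alpha$ and one for each pair $\beta<\alpha$. Put

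$$x_\alpha=y_\alpha+e_\alpha+\sum_{\gamma>\alpha}e_{\alpha\gamma}-\sum_{\beta<\alpha}(y_\beta^\intercal y_\alpha)\,e_{\beta\alpha}.$$

These vectors are nonzero and pairwise orthogonal. Each auxiliary state lies in the support of at most two of them.

Let $W$ be the orthogonal complement of their span. Because of the private coordinates $e_\alpha$, no $e_v$ with $v\in Z$ lies in that span. So no coordinate in $Z$ vanishes identically on $W$. Hence $W$ has an orthonormal basis whose vectors have no zero entry in $Z$; a uniformly random one has this property almost surely.

Assign one real eigenvalue to the $k$ vectors $x_\alpha$ of each copy of a block, and one to each basis vector of $W$, with all these eigenvalues distinct. This defines a symmetric matrix $A$ with $k_{\max}=k$.

*Upper bound.* For each $m\in\mathcal M$, the pattern $(Z_1^{(m)},\dots,Z_m^{(m)})$ satisfies Lemma 1(b). For a block, use the states $z_1^{(m)},\dots,z_k^{(m)}$. For a simple eigenvalue, use any actuated state. Thus $s_m\le\Gamma w_m$, and Lemma 2 gives "$\le$" in (2). It also follows that $s_l\le ka\le k|Z|$.

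*Lower bound.* Take an optimal pattern with $l$ inputs. In each group $Z_i^{(m)}$, choose a representative with the fewest links, and let $L_i^{(m)}$ be its set of inputs. Then $s_l\ge\Gamma\sum_mw_md_m$, so it remains to show that these lists form a joint code.

Suppose that no member serves some $T$ with $|T|\le k-1$. For each $m$, there are then $|T|+1$ representatives whose lists lie in $T$. Use them as $z_1^{(m)},\dots,z_{|T|+1}^{(m)}$, and extend these choices to a block.

The pattern has at most $k|Z|$ links. Therefore some copy of this block has no actuated auxiliary state in the supports of its vectors $x_\alpha$. The first $|T|+1$ vectors of that copy span a subspace touched only by inputs in $T$. This contradicts Lemma 1(c) and proves (2).

Finally, a member serving $\emptyset$ has no empty list, so the minimum in (2) is at least $\min_mw_m$. For large $l$ this is attained, by distinct singletons in one member and empty lists elsewhere. Hence $a=\Gamma\min_mw_m$. ∎

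**Proof of Theorem 1.** Clearly (b) implies (a), and (a) implies (c) by Lemma 2. Assume (c), and apply Lemma 3 with $w_m=\sigma_m$ for $k\le m\le M$. Then $a=\Gamma$. For $l\le M$, the minimum in (2) is at least $\sigma_l$ by (c). It equals $\sigma_l$, since we may put distinct singletons in $L^{(l)}$ and empty lists elsewhere. For $l>M$, we have $a\le s_l\le s_M=a$. ∎

Taking $\mathcal M=\{m\}$, $w_m=1$ and $\Gamma=m$ in the two lemmas gives the sharp comparison of any two numbers of inputs.

**Corollary 1.** *If $k_{\max}=k\le l\le m$, then*

$$s_l\le\frac{N(m,k,l)}{m}\,s_m.\tag{3}$$

*For each $m\ge k$, one symmetric STM with $k_{\max}=k$ has $a=m$ and $s_l=N(m,k,l)$ for all $l\ge k$.*

**Remark 1.** By (1), the largest value of $s_l/s_{l+1}$ is $(l+k)/(l+1)$. One more input therefore always saves less than half of the links, and the ratio $4/3$ in the example of Zhang and Zhou is extremal for $k=l=2$.

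Starting from $a\ge l$ actuated states, their coloring stage uses at most $k(a-l)+l$ links. Corollary 1 shows that an optimal pattern may need exactly this many when $l=k$ or $k=2$. For every $k$ and $l$, the supremum of $s_l/a$ is $k$. These statements compare links with actuated states; they are not lower bounds on approximation ratios.

In two cases, condition (c) can be checked directly.

**Corollary 2.** *Let $\sigma$ be as in Theorem 1.*

(i) *If $\frac{l-k+1}{l}\sigma_l$ is nondecreasing in $l$, then $\sigma$ is a profile.*

(ii) *For $k=2$, $\sigma$ is a profile if and only if $\sigma_l\le(2-l/m)\sigma_m$ whenever $2\le l\le m$.*

**Proof.** (i) Take a joint $l$-code. Charge $j\in[l]$ the amount $\sigma_m/m$ for every list of every member $L^{(m)}$ that contains $j$. The total charge is $\sum_m\sigma_md_m$.

Let $T$ consist of $k-1$ elements with the largest charges, and let $L^{(m)}$ serve $T$. At least $m-k+1$ of its lists meet $U=[l]\setminus T$. So $U$ carries a charge of at least $(m-k+1)\sigma_m/m$.

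If $m\ge l$, the total is at least $l/(l-k+1)$ times this amount, hence at least $\sigma_l$. If $m<l$, note that some element of $U$ has charge at least $\sigma_m/m$, and so does every element of $T$. The total is then at least $\sigma_m\ge\sigma_l$.

(ii) Necessity is (3). For sufficiency, take a joint $l$-code and call a member useful if it serves some $T$ with $|T|\le1$. If only $L^{(m)}$ is useful, it is a batch code, and $\sigma_md_m\ge\sigma_mN(m,2,l)/m\ge\sigma_l$. Otherwise there are at least two useful members. Each has at most one empty list, so each contributes at least $(1-1/m)\sigma_m\ge\sigma_2/2\ge\sigma_l/2$. ∎

**Example 1** (Returns need not diminish). Let $k=2$ and $r\ge3$. By Corollary 2(ii),

$$\sigma_l=\min\Big\{\tfrac32,\ \max\big\{1,\,2-\tfrac{l}{2r}\big\}\Big\}$$

is a profile. Indeed, it is the minimum of a constant and a profile from Corollary 1, and taking minima preserves (3). For such a system, going from $2$ to $r$ inputs saves no link, while the next $r$ inputs save a third of the links.

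**Example 2** (Joint codes are needed). Let $k=6$, let $l$ be large, and put $m=\lfloor(l-1)^2/4\rfloor$. Let $L^{(m)}$ be the edges of a balanced complete bipartite graph on $[l-1]$. Let $L^{(6)}$ consist of $\{l\}$ and five empty lists.

The first member serves every $T$ with $|T\cap[l-1]|\le4$. The second serves every five-element subset of $[l-1]$. By Lemma 2, all STMs with $k_{\max}=6$ satisfy

$$s_l\le2s_m+s_6/6.\tag{4}$$

On the other hand, a single batch code with $k=6$ has no empty list and at most $l$ singletons. It uses each pair at most twice, and its pairs contain no $K_{2,3}$. A $K_{2,3}$-free graph on $l$ vertices has $O(l^{3/2})$ edges (Kővári, Sós and Turán, 1954). Hence $N(m,6,l)/m\ge3-o(1)$.

The sequence $\sigma_j=\min\{5/2,\,N(m,6,j)/m\}$ satisfies every inequality (3), as in Example 1. But $\sigma_6=\sigma_l=5/2$ and $\sigma_m=1$, so it violates (4).

## 4. An Explicit Description up to Constant Factors

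By Corollary 1, an exact description of all profiles must encode the numbers $N(m,k,l)$. Once constant factors are allowed, the answer becomes simple. Put

$$\phi(l)=\ln\frac{l}{k-1}.$$

Call a real sequence $(\sigma_l)_{l\ge k}$ *admissible* if it is nonincreasing and eventually equal to $1$, if $\sigma_k\le k$, and if $\sigma_l\phi(l)$ is nondecreasing.

**Theorem 2** (Shape of the trade-off). *Let $k\ge2$.*

(1) *Every STM with $k_{\max}=k$ satisfies*

$$s_l\le\Big(3\,\frac{\phi(m)}{\phi(l)}+6\Big)s_m\qquad(k\le l\le m),\tag{5}$$

*and there is an admissible $\sigma$ with $\sigma_l\le s_l/a\le9\sigma_l$ for all $l\ge k$.*

(2) *For every admissible $\sigma$, there is a real symmetric STM, of some dimension, with $k_{\max}=k$ and $\sigma_l/20\le s_l/a\le\sigma_l$ for all $l\ge k$.*

We need an upper bound for single codes and a matching lower bound for joint codes.

**Lemma 4.** *Let $k\le l\le m$ and $\theta=\phi(m)/\phi(l)$. Then $N(m,k,l)\le(3\theta+6)m$.*

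**Proof.** All draws below are uniform and independent. Each $i\in[m]$ draws $b=\lceil2\theta\rceil+3$ elements of $[l]$ and puts them in $L_i$. Each $j\in[l]$ draws $b'=\lceil\theta m/l\rceil+1$ indices in $[m]$ and joins those lists. The total size is at most $mb+lb'\le(3\theta+6)m$. No list is empty, so $\emptyset$ is served.

Fix $1\le t\le k-1$, and put $u=l-t$ and $v=m-t-1$. The probability that some $t$-set contains $t+1$ lists is at most

$$E_t=\binom lt\binom m{t+1}\Big(\frac tl\Big)^{b(t+1)}\Big(\frac vm\Big)^{b'u}.$$

If $v=0$, then $E_t=0$. Otherwise put $y=\ln(l/t)$ and $z=\ln(m/v)$. Since $y\ge\phi(l)$ and $\theta\ge1$,

$$\ln\frac mt=y+(\theta-1)\phi(l)\le\theta y,\qquad \frac vm\le1-e^{-\theta y}\le\theta(1-e^{-y})=\frac{\theta u}{l}.$$

The inequality $\binom{p+q}{p}\le(\frac{p+q}p)^p(\frac{p+q}q)^q$ now gives

$$\ln\binom m{t+1}\le\theta(t+1)y+\frac{\theta m}{l}uz,\qquad \ln\binom lt\le ty+uz+u\ln\frac{lv}{um}.$$

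To bound the last term, let $\omega=\min\{\theta,l/u\}\ge1$. Then $lv/(um)\le\omega$, and

$$\ln\omega\le\omega(1-1/\omega)\le\theta t/l.$$

As $u/l\le y$, that term is at most $\theta ty$. Altogether,

$$\ln E_t\le(2\theta+1-b)(t+1)y+\Big(\frac{\theta m}l+1-b'\Big)uz\le-\frac{2(t+1)u}{l}\le-\min\{u,t+1\}.$$

The last step uses $u+(t+1)>l$. Therefore

$$\sum_tE_t\le\sum_{j\ge1}e^{-j}+\sum_{j\ge2}e^{-j}<1,$$

and some outcome is a batch code. ∎

In the next lemma, the constant does not depend on the number of members. This is what allows a whole profile to be prescribed at once.

**Lemma 5.** *Fix $l\ge k$. Put $\rho_m=1$ for $m\le l$, and $\rho_m=\min\{k,\phi(m)/\phi(l)\}$ for $m>l$. Every joint $l$-code satisfies*

$$\sum_m\frac{d_m}{\rho_m}>\frac1{20}.$$

**Proof.** Suppose that the sum is at most $1/20$. Starting from $[l]$, we delete elements one at a time until we reach a $(k-1)$-set that contains at least $k$ lists of every member. No member serves that set, which is a contradiction.

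For each member with $m\le l$, take $k$ shortest lists. Their total size is at most $kd_m$. Let $P$ be the union of all these lists. No element of $P$ will be deleted.

For each member with $m>l$, *retain* all lists if $m\le4(k-1)$. Otherwise retain those of size at most $2d_m$, of which there are at least $m/2$. Let $n_m(T)$ count the retained lists contained in $T$. In both cases,

$$\ln\frac{n_m([l])}{k-1}\ge\frac{\phi(m)}2,\tag{6}$$

where in the second case we use $\phi(m)>2\ln2$. Define

$$\Psi(T)=\sum_{m>l}\frac1{\phi(m)}\ln\frac{n_m([l])}{n_m(T)}.$$

All terms are nonnegative. If $\Psi(T)<1/2$, then (6) gives $n_m(T)>k-1$ for every $m>l$. The retained lists inside $T$ then have average size at most $4d_m$. When $m\le4(k-1)$, this is because their total size is at most $md_m$. In the other case it is immediate.

We maintain the conditions

$$P\subseteq T,\qquad \Psi(T)\le0.47\,\frac{\ln(l/|T|)}{\phi(l)}.\tag{7}$$

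They hold for $T=[l]$, and they imply $\Psi(T)<1/2$ as long as $|T|\ge k-1$.

Suppose that (7) holds and $\tau=|T|\ge k$. For $m>l$ and $j\in T$, let $f_{mj}$ be the fraction of the $n_m(T)$ lists that contain $j$. Then $\sum_jf_{mj}\le4d_m$.

Call $j$ *blocked* if $j\in P$, or if $f_{mj}>1/2$ for some $m>l$. The number of blocked elements is at most

$$k\sum_{m\le l}d_m+8\sum_{m>l}d_m\le8k\sum_m\frac{d_m}{\rho_m}\le0.4\,\tau.$$

Moreover,

$$\sum_{j\in T}\sum_{m>l}\frac{f_{mj}}{\phi(m)}\le4\sum_{m>l}\frac{d_m}{\phi(m)}\le\frac4{\phi(l)}\sum_{m>l}\frac{d_m}{\rho_m}\le\frac{0.2}{\phi(l)}.$$

So some unblocked $j$ has $\sum_{m>l}f_{mj}/\phi(m)\le1/(3\tau\phi(l))$. Delete it. Each $n_m(T)$ is multiplied by $1-f_{mj}$, and $-\ln(1-f)\le1.4f$ for $0\le f\le1/2$. Thus $\Psi$ grows by at most

$$\frac{1.4}{3\tau\phi(l)}\le\frac{0.47}{\phi(l)}\ln\frac{\tau}{\tau-1},$$

and (7) is preserved. When $|T|=k-1$, we have the required set. ∎

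**Proof of Theorem 2.** (1) Inequality (5) follows from Corollary 1 and Lemma 4. Define

$$\sigma_l=\min_{m\ge l}\frac{s_m\phi(m)}{a\,\phi(l)}.$$

Then $\sigma_l\phi(l)$ is nondecreasing, and $\sigma_l\le s_l/a\le9\sigma_l$ by (5). Also $\sigma_k\le k$, and $\sigma_l=1$ for large $l$. Finally,

$$\sigma_l=\min\Big\{\frac{s_l}a,\ \sigma_{l+1}\frac{\phi(l+1)}{\phi(l)}\Big\}\ge\sigma_{l+1}.$$

Hence $\sigma$ is admissible.

(2) Choose $M\ge k$ with $\sigma_M=1$, and fix $k\le l\le M$. Admissibility gives $\sigma_m\ge\sigma_l/\rho_m$ for every $m$. For $m\le l$, this is monotonicity. For $m>l$, it follows from $\sigma_m\phi(m)\ge\sigma_l\phi(l)$ and $\sigma_m\ge1\ge\sigma_l/k$.

By Lemma 5, every joint $l$-code indexed by $\{k,\dots,M\}$ therefore satisfies $\sum_m\sigma_md_m>\sigma_l/20$. There are finitely many such codes with $l\le M$. So we can choose rationals $w_m\in[1,\sigma_m]$ close enough to $\sigma_m$ that $\sum_mw_md_m>\sigma_l/20$ for all of them.

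The STM of Lemma 3 then has $a=\Gamma$ and $\sigma_l/20\le s_l/a\le w_l\le\sigma_l$ for $l\le M$. For $l\ge M$, it has $s_l/a=1=\sigma_l$. ∎

**Remark 2.** For $k\le l\le2k$, the quantity $\phi(l)$ has order $(l-k+1)/k$. In this range, sparsity can fall like $1/(l-k+1)$, and up to a constant factor no faster. For larger $l$, the fastest possible fall is only logarithmic. For example, by (5), raising the number of inputs from $l$ to $\lfloor l^2/(k-1)\rfloor$ never reduces the number of links by more than a factor $12$.

Some constant loss in the theorem is unavoidable. For $l=k+\lfloor\sqrt k\rfloor$ and $k\to\infty$, the ratio $s_l/s_{l+1}$ can tend to $2$ while $\phi(l+1)/\phi(l)\to1$. Thus $9$ cannot be replaced by a number below $2$.

## 5. Equivalence between the $l$-MSCP and MACP

### 5.1. The Best Condition in Terms of Multiplicities

Let $k_1,\dots,k_q$ be the geometric multiplicities, with each conjugate pair of eigenvalues counted once. Corollary 1 of Zhang and Zhou (2018) gives conditions on these numbers that ensure $s_l=a$. Their general condition is

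$$l\ge\min\Big\{\sum_ik_i,\ 1+\sum_i\binom{k_i}2\Big\}.\tag{8}$$

Let $\mu$ be the largest integer for which there are sets $C_1,\dots,C_q\subseteq[\mu]$, with $|C_i|\le k_i$, such that every two-element subset of $[\mu]$ lies in some $C_i$. Note that $\mu\ge k_{\max}$.

**Theorem 3.** *Let $k_1,\dots,k_q$ be positive integers with maximum $k\ge2$. Every STM with these multiplicities has $s_l=a$ for $l\ge\mu$. Some symmetric STM of dimension $\sum_ik_i$ with these multiplicities has $s_l>a$ whenever $k\le l<\mu$.*

**Proof.** Inside an optimal actuated set, choose for each $i$ a set $J_i$ of $k_i$ states with independent columns in $X_i^\intercal$. The same set works for the conjugate eigenvalue. Following Zhang and Zhou, form the union of the cliques on the $J_i$, and color it with the least possible number $\chi$ of colors.

Any two color classes are joined by an edge, since otherwise they could be merged. So the sets of colors appearing on the $J_i$ cover all pairs of colors, and $\chi\le\mu$. For $l\ge\mu$, link each vertex to the input given by its color. This pattern has at most $a$ links and satisfies Lemma 1(b).

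For the example, take sets $C_i$ as in the definition of $\mu$, enlarged so that $|C_i|=k_i$. For $v\in[\mu]$, let $A_v$ be a symmetric matrix with simple spectrum $\{i:v\in C_i\}$ whose eigenvectors all have nonzero first entry. Put $A=\operatorname{diag}(A_1,\dots,A_\mu)$. The eigenvalue $i$ has multiplicity $k_i$.

Every subsystem $A_v$ needs an actuated state, and the first states suffice. Hence $a=\mu$, and a feasible pattern with $a$ links has exactly one link per subsystem. Any two subsystems share an eigenvalue, so by Lemma 1(c) their links use different inputs. This requires $l\ge\mu$. ∎

**Remark 3.** Counting pairs, as Zhang and Zhou did for another case of their corollary, gives $\mu(\mu-1)\le\sum_ik_i(k_i-1)\le n(k-1)$. Thus $l\ge1+\sqrt{n(k-1)}$ always suffices. For seven real eigenvalues of multiplicity three, (8) asks for $21$ inputs, whereas the Fano plane shows that the exact threshold is $7$.

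### 5.2. Complexity of Testing the Equivalence

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with nonadaptive queries to an NP oracle. Write $\operatorname{vc}(G)$ for the least size of a vertex cover of $G$. Deciding whether $\operatorname{vc}(G_1)\le\operatorname{vc}(G_2)$ is $\Theta_2^p$-complete (Spakowski and Vogel, 2000).

**Theorem 4.** *For rational STMs with $k_{\max}=2$, deciding whether $s_2=a$ is $\Theta_2^p$-complete.*

**Proof.** A maximal minor of the controllability matrix has degree at most $n$ in the entries of $B$. So a feasible pattern has a controllable realization with entries in $\{0,\dots,n\}$. The questions "$s_2\le t$" and "$a\le t$" are therefore in NP, and asking them for all $t\le2n$ decides the equality.

For hardness, take disjoint graphs $G_1,G_2$. For $t=1,2$, add three new elements $b_{t1},b_{t2},b_{t3}$ to $V(G_t)$, obtaining a set $Z_t$. Put $Z=Z_1\cup Z_2$. Let $\mathcal P_t$ contain the following pairs of disjoint sets, each in both orders:

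- $(\{b_{t1}\},e)$ for each edge $e$ of $G_t$;
- $(\{b_{t1}\},\{b_{t2}\})$ and $(\{b_{t1}\},\{b_{t3}\})$;
- for $t=2$ only, $(\{b_{22}\},\{b_{23}\})$.

For each $(P,Q)\in\mathcal P_1$ and $(P',Q')\in\mathcal P_2$, take $2|Z|+1$ copies of the block with rows $\mathbf 1_{P\cup P'}^\intercal$ and $\mathbf 1_{Q\cup Q'}^\intercal$. Stack them in a matrix $Y$, and put

$$V=\begin{bmatrix}I+\mathbf 1_Z\mathbf 1_Z^\intercal&0\\Y&I\end{bmatrix},\qquad A=V^{-1}\Lambda V.$$

Here $\Lambda$ is diagonal. It assigns successive positive integers to the first $|Z|$ rows and to the copies of the blocks, with the two rows of a copy sharing one value. The matrix $A$ is computable in polynomial time and has $k_{\max}=2$.

Actuating $Z$ suffices, so an optimal pattern with any $l\ge2$ has at most $2|Z|$ links. Some copy of each block therefore satisfies Lemma 1(b) through links on $Z$ alone. Those links then handle all copies and all simple eigenvalues. Hence optimal patterns use only $Z$.

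The actuated set must meet all sets occurring in $\mathcal P_1$, or all sets occurring in $\mathcal P_2$. Otherwise it misses the support of a row of $Y$. Either alternative suffices when every actuated state has its own input. Thus

$$a=3+\min\{\operatorname{vc}(G_1),\operatorname{vc}(G_2)\}.$$

If $\operatorname{vc}(G_1)\le\operatorname{vc}(G_2)$, link $b_{11}$ to one input. Link $b_{12}$, $b_{13}$ and a minimum vertex cover of $G_1$ to the other. This gives $s_2=a$.

Otherwise, a feasible pattern with $a$ links lies in $Z_2$ and has exactly one link on each of $b_{21},b_{22},b_{23}$. With two inputs, two of these states share an input. The eigenspace of a block built from that pair is then touched by only one input, so $s_2>a$. ∎

## 6. Conclusions

For a given maximum geometric multiplicity $k\ge2$ and unrestricted state dimension, joint batch codes determine exactly which normalized trade-offs between inputs and links can occur. Up to absolute constants, the restrictions reduce to monotonicity, $s_k\le ka$, and the growth of $s_l\ln\frac l{k-1}$. Symmetric systems already exhibit every possible profile. For prescribed multiplicities, the worst-case point at which the trade-off ends is given by a covering of pairs.

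The systems of Lemma 3 can have exponentially large dimension, and we have not determined the least dimension needed to realize a given profile. We have also not optimized the constants $9$ and $20$ in Theorem 2.

## References

Ballotta, L., & Joseph, G. (2026). Minimal actuator selection for linear time invariant systems. arXiv:2601.08338.

Ballotta, L., Joseph, G., Abbas, W., Fosson, S. M., Murthy, C. R., Nagahara, M., Olshevsky, A., Poe, K., & Vidal, R. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.

Bhattacharya, S., Ruj, S., & Roy, B. (2011). Combinatorial batch codes: A lower bound and optimal constructions. arXiv:1102.4951.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., & Sahai, A. (2004). Batch codes and their applications. *Proceedings of STOC*.

Kővári, T., Sós, V. T., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3.

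Liu, Y.-Y., Slotine, J.-J., & Barabási, A.-L. (2011). Controllability of complex networks. *Nature*, 473.

Nakamura, S., & Masson, G. M. (1982). Lower bounds on crosspoints in concentrators. *IEEE Transactions on Computers*, C-31.

Olshevsky, A. (2014). Minimal controllability problems. *IEEE Transactions on Control of Network Systems*, 1. arXiv:1304.3071.

Paterson, M. B., Stinson, D. R., & Wei, R. (2009). Combinatorial batch codes. *Advances in Mathematics of Communications*, 3.

Pequito, S., Ramos, G., Kar, S., Aguiar, A. P., & Ramos, J. (2017). The robust minimal controllability problem. *Automatica*, 82. arXiv:1401.4209.

Perfect, H. (1969). Independence spaces and combinatorial problems. *Proceedings of the London Mathematical Society*, 19.

Pinsker, M. S. (1973). On the complexity of a concentrator. *7th International Teletraffic Congress*.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.

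Spakowski, H., & Vogel, J. (2000). $\Theta_2^p$-completeness: A classical approach for new results. *Proceedings of FSTTCS*.

Zhang, Y., & Zhou, T. (2018). Input matrix construction and approximation using a graphic approach. arXiv:1806.03475.

Zhou, T. (2016). On the equivalence among three controllability problems for a networked system. arXiv:1610.03143.

Zhou, T. (2017). Minimal inputs/outputs for a networked system. *IEEE Control Systems Letters*, 1. arXiv:1610.00063.
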